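# Real-Time Peer-to-Peer Streaming With Losses, Asynchronous Uploads and Oblivious Churn: Resource Pooling at Constant Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider streaming to $N$ peers at a rate close to capacity when uploads are lossy and asynchronous and each peer has a constant number of neighbors. We give a distributed algorithm, without coding, under which the network behaves like one queue served by the total upload bandwidth. Upload rates may be unknown, unequal, correlated and time-varying within fixed positive bounds. We assume a source with the bandwidth of a constant number of peers, losses that do not depend on the receiver, a common clock, free control messages and a session of polynomial length. Without churn, with high probability, no peer's backlog ever exceeds by more than $O(\log N)$ the average backlog of any other algorithm on the same sample path. With independent uploads, the algorithm delivers $1-\epsilon$ of the capacity to every peer with delay $O(\log N)$, uniformly in $\epsilon\ge 1/N$. This remains true under churn, fixed in advance, of order $\epsilon N$ peers per delay period. In static networks with unit-rate Poisson uploads this delay is order-optimal. There, for $\epsilon\ge N^{-1/4}$, fixed routes or feedback-free neighbor selection at bounded degree force delay $\Omega(\epsilon^{-1}\log N)$. The key step is to place content so that most deliveries can be load-balanced over a single expander.

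## I. Introduction

In a peer-to-peer (P2P) streaming network, a small source hands the chunks of a live stream to a few peers, and the peers pass them on. Every delivery uses one upload, so the streaming rate cannot exceed the total upload rate divided by the number of peers. We call this ratio the *capacity*. A designer wants a rate near capacity, a small delay, few neighbors per peer, and cheap repairs when peers join or leave (*churn*).

Kim and Srikant [1] met these goals for slotted, reliable transmissions by superposing random Hamiltonian cycles. For fixed $\epsilon$, their analysis gives $1-\epsilon$ of the capacity with delay $O(\epsilon^{-2}\log N)$. They left three issues open: churn during dissemination, packet losses, and asynchronous transmissions.

These issues change the problem. Once uploads are random, a peer with a fixed share of the work is a queue with utilization $1-\epsilon$. The worst of $N$ such queues has a backlog of order $\epsilon^{-1}\log N$, however shallow the distribution trees are. The *total* bandwidth of independent peers, in contrast, hardly fluctuates. We ask whether a bounded-degree network can exploit this. A peer that is briefly fast would have to make up for a distant peer that is briefly slow, although it can send only what it holds.

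We show that this is possible, with all three issues present at once.

1. **Resource pooling (Theorem 1).** Every peer's backlog is at most that of one ideal pooled queue plus $O(\log N)$. Without churn, the ideal queue bounds from below the average backlog of every algorithm, even a centralized one using coding on the complete graph. With churn, the ideal queue excludes the bandwidth of recent arrivals and is charged $O(\log N)$ uploads per join or departure. The bound then holds as long as the resulting delay stays within a chosen deadline.
2. **Delay independent of the load (Theorem 2).** With independent uploads, the delay at $1-\epsilon$ of the capacity is
$$D=O\!\left(\log N+\frac{\log N}{\epsilon N}\right),$$
even if a small constant times $\epsilon N$ peers join or leave in every period of length $D$.
3. **Converse (Theorem 3).** For static networks with unit-rate Poisson uploads, this delay is order-optimal when $\epsilon\ge N^{-2}$. For $\epsilon\ge N^{-1/4}$, algorithms with fixed routes need delay $\Omega(\epsilon^{-1}\log N)$. So do bounded-degree algorithms that select neighbors without feedback, such as that of [1].

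The guarantees hold with high probability over a session of polynomial length, under the assumptions of Section IV-A. In particular, churn is oblivious and occurs at slot boundaries, and the source has the bandwidth of a constant number of peers. Our overlay has links besides the Hamiltonian cycles, and its degree is a large constant that we have not optimized.

Section II reviews earlier work, and Section III explains the design through two examples. Section IV gives the model, the algorithm and the theorems. Section V derives the delay bounds from two propositions, which are proved in Section VI. Section VII proves the lower bounds, and Section VIII concludes.

## II. Related Work

Structured networks send substreams along prescribed trees. SplitStream [4] makes each peer a forwarder for only a small part of the stream, an idea that we use. Minimum delays for deterministic upload times are studied in [5], [6], and distributed maintenance of the structure in [7], [8]. Kim and Srikant [2] reach the full rate with delay $O(\log N)$ for all but $o(N)$ peers of a random regular digraph. These delay analyses use deterministic or fluid service. Random service on a fixed tree is treated in [9] by last-passage percolation.

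Unstructured networks choose transmissions from the current buffer contents. Massoulié et al. [10] prove rate optimality with random transmission times, but no logarithmic delay bound. Bonald et al. [11] obtain near-optimal rate and delay on the complete graph. Coded gossip tolerates asynchrony and changing topologies [12], but when it pushes to random neighbors in a bounded-degree overlay it is subject to Theorem 3. We know of no earlier bounded-degree algorithm whose delay under random uploads stays $O(\log N)$ as $\epsilon\to0$.

A third line of work concerns resource pooling in queues. Heavy-traffic theory [13], [14] fixes the system and lets $\epsilon\to0$, whereas we need bounds uniform in both $\epsilon$ and $N$. Expanders are used as sparse service architectures in [15], [16]. In these models a server does not have to obtain content before it can serve.

The closest technical predecessor is the analysis of graphical balanced allocations by Peres, Talwar and Wieder [17]. Section VI-C adapts their exponential potential, and their comparison with a mixture of one and two choices, to unequal correlated servers and a changing population. The cycle maintenance is from [1], [3], and Section VI-A is a delay-sequence argument in the style of [18]. Distribution-preserving updates of random graphs are studied in [19].

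## III. Pooling Over a Sparse Graph

The two examples in this section are informal and are not used in the proofs.

First, let every peer upload at the times of a unit-rate Poisson process, always to its child on one Hamiltonian cycle. Over a time $t$, the unluckiest peer falls about $\sqrt{t\log N}$ packets short of the mean, while the spare capacity is $\epsilon t$. The largest difference between these two quantities has order $\epsilon^{-1}\log N$.

Second, give each peer several children, and let it upload to the one that has received the fewest packets. On a good expander, the results of [17] suggest that all reception counts stay within $O(\log N)$ of one another. Every peer then receives at the pooled rate.

The second example ignores content. The selected child must need a chunk that the sender holds, and there is no spare capacity for duplicates. We therefore color the chunks and make each peer a *relay* for a small fraction of the colors. Relays obtain their colors early, over lightly loaded Hamiltonian cycles. All remaining deliveries take one hop from a relay, and these can be balanced. The color sets of different peers overlap, so bandwidth can also move from one color to another.

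## IV. System Model

Fix positive integers $\beta$ and $a$. The session lasts until time $N^a$, and $N$ is large. Constants depend only on $\beta$ and $a$ unless stated otherwise. *With high probability* (w.h.p.) means with probability $1-O(N^{-a-1})$. Put
$$r=5\beta,\qquad M=3a+15,\qquad L=32\beta^2M,\qquad K=rL,\qquad \kappa=2a+2 .$$
Any $O(N^{a+1})$ events of probability $O(N^{-\kappa})$ can be excluded w.h.p.

### A. Uploads and Churn

Time is continuous, and *slot* $t$ is the interval $(t-1,t]$. Chunk $j\ge1$ is generated at time $j/\lambda$, where $1/2\le\lambda\le\beta$. The source consists of $L$ *seeds*, which hold every generated chunk and never leave. Peers and seeds are called *uploaders*.

Each uploader has a random set of *epochs*, the instants at which a packet that it sends gets through. A lost attempt is not an epoch and changes nothing. At an epoch, the uploader may deliver to one neighbor one chunk that it held before that instant. Simultaneous epochs are processed in a fixed order. Peers share a clock, and control messages are free and reliable. As in [1], a tracker supplies uniformly random contacts.

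Let $\mathcal F_t$ be the history through all updates at integer time $t$.

**Assumption 1.** For every uploader $u$ present in slot $t+1$, its number $Z_u$ of epochs in that slot satisfies
$$E[Z_u\mid\mathcal F_t]\ge1,\qquad E[e^{Z_u}\mid\mathcal F_t]\le e^\beta .$$
Given $\mathcal F_t$, the epochs of the slot are independent of the algorithm's later random choices.

By Jensen's inequality, $E[Z_u\mid \mathcal F_t]\le\beta$. With a suitable time unit, the assumption covers Poisson clocks, periodic attempts with independent losses, and bursty losses whose conditional success probability is bounded below. Uploaders may be arbitrarily correlated, and their rates may depend on the past.

Churn is a sequence of single arrivals and departures, fixed in advance. These events occur at integer times, after the epochs of the slot just ended. Let $J(s,t)$ count them in $(s,t]$.

The algorithm has an integer parameter $D$, the deadline. A peer is *mature* if it was present at time $0$ or arrived at least $D$ time units ago. Seeds and mature peers are called *servers*.

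**Assumption 2.** There are always at most $2N$ peers, of which at least $N/2$ are mature. At most $c_0N$ churn events occur at each integer time, where $c_0>0$ is a small constant.

### B. Peer Pairing Algorithm

There are $K$ colors. Each peer independently chooses a uniformly random set of $r$ colors and is a *relay* for them. Each seed also relays $r$ colors, and the seeds' sets partition the colors. Let $T=\lceil C_0\log N\rceil$, with $C_0$ chosen in Section VI-A. *Frame* $i$ is the interval $(iT,(i+1)T]$.

**Backbone.** The relays of each color, including its seed, maintain $M$ directed Hamiltonian cycles by the rule of [1], [3]. A joining relay splits a uniformly random edge of each cycle. When a relay leaves, its parent in each cycle is linked to its child. A new peer joins these cycles at the first multiple of $T$ that is not before its arrival. Thus only departures change the backbone within a frame.

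**Service graph.** On arrival, a peer $v$ creates a *queue* $(v,k)$ for each of the $K-r$ colors $k$ that it does not relay. Let $\mathcal Q_k$ be the set of color-$k$ queues, and let $\mathcal U_k$ be the set of servers that relay $k$. For a constant $d$ chosen in Section VI-B, we maintain $d$ injections of each of the two forms
$$\mathcal Q_k\to\mathcal U_k\times\{1,\dots,16L\},\qquad \mathcal U_k\to\mathcal Q_k\times\{1,\dots,16L\}.$$
The elements of the right-hand sets are *ports*. A queue and a server are *linked* if some injection maps one of them to a port of the other. Each injection is updated independently, one element or port at a time:

- A new element takes a uniformly random free port, and a removed element frees its port.
- When a port is removed, its holder, if any, takes a uniformly random free port.
- A new port samples uniformly from all ports, itself included, and takes over the sampled port's holder, if any.

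The initial cycles and injections are independent and uniform.

For the analysis, draw all color sets at time $0$. The sets of peers and of servers at each moment are deterministic, and there are polynomially many of them. By Hoeffding's inequality [20], w.h.p. every color set has frequency $\binom Kr^{-1}+o(1)$ in each of them. *We condition on such a choice throughout.* In particular,
$$N/(4L)\le|\mathcal Q_k|,\ |\mathcal U_k|\le 2N, \tag{1}$$
so at least half of the ports of every injection are free.

**Lemma 1.** *In every slot, the cycles and injections are independent and uniformly distributed. Every peer has $O(1)$ neighbors, and every arrival or departure causes $O(1)$ link changes in total.*

*Proof.* The cycles are uniform by [1, Proposition 3]. Each update in the first two rules leaves a law that is invariant under permutations of the current ports, and such a law is uniform.

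The third rule composes the injection with the transposition of the new port and the sampled port. A given resulting injection arises from exactly one pair (old injection, sampled port) for each port that it leaves free. So this rule also preserves uniformity. Independence holds because the structures use separate random choices.

The backbone gives a peer $2rM$ links. Every server or queue has at most $\Delta=rd(1+16L)$ links in the service graph. A peer accounts for $O(1)$ elementary updates, each of which changes $O(1)$ links. ∎

### C. Chunk Dissemination Algorithm

Divide the chunks into consecutive *rounds* of $K$, and give the $k$-th chunk of each round color $k$. *Batch* $i$ consists of the rounds completed in $((i-1)T,iT]$. It has $b_i\le\lambda T/K+1$ rounds.

Batch $i$ travels over the backbone during frame $i$. At time $(i+1)T$ it is *released*: every peer that has been present since time $iT$ appends the indices of the batch to its queues, according to color.

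Every queue $q$ has an integer *counter* $y_q$. The initial counters are zero, and a new queue copies the counter of a uniformly random existing queue. At the start of each slot, every server selects a linked queue with the smallest counter.

At each of its epochs, an uploader acts as follows.

1. With probability $1/2$, it picks one of its $rM$ outgoing backbone links uniformly at random. It then looks for the first chunk of that link's color, in the batch now on the backbone, that the child lacks. If it holds that chunk, it sends it.
2. If nothing was sent and the uploader is a server, it makes an *offer* to its selected queue. The queue's counter increases by one, and the server delivers the chunk at the head of the queue. If the queue is empty or the server lacks that chunk, it sends a dummy packet instead.

A counter thus records offers, whether or not they were needed.

### D. Bounds on Streaming Rate and Delay

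Give each epoch a *weight* equal to the reciprocal of the number of peers then present. Let $S(s,t)$ be the total weight of the servers' epochs in $(s,t]$. For a constant $C_1$, define the *pooled backlog*
$$B(t)=\sup_{0\le s\le t}\Big\{\lambda(t-s)-S(s,t)+C_1\frac{\log N}{N}J(s,t)\Big\}.$$
Without churn, this is the backlog per peer of a single fluid queue that can use every upload in the network.

The *backlog of a peer* is the number of chunks generated since its arrival that it lacks. The network *meets deadline* $D$ if, at every time $t\le N^a$, every peer holds all chunks generated since its arrival and before $t-D$.

In the lower bounds, coded packets have the size of a chunk, and schedules and control messages do not depend on the contents of chunks.

**Theorem 1.** *There are constants $c_0,C_1>0$ such that, under Assumptions 1 and 2 and for $D\ge C_1\log N$, the following holds w.h.p. Let $t\le N^a$ be any time such that*
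$$4B(s)+C_1\log N\le D\quad\text{for all }s\le t. \tag{2}$$
*Then every peer's backlog at time $t$ is at most $B(t)+C_1\log N$, and no chunk in it is older than $4B(t)+C_1\log N$.*

*Without churn, condition (2) is not needed, and every algorithm using the same epochs has average backlog at least $B(t)-1$.*

We call the uploads *independent* if two conditions hold. The uploaders' epochs are independent of one another and of the algorithm. Each uploader's epochs are either a Poisson process with deterministic intensity or the independent successes of attempts at deterministic times. The capacity in a slot is then the expected total number of epochs divided by the number of peers.

**Theorem 2.** *There are constants $c_2,C_2>0$ with the following property. Let $0<\epsilon\le1/2$ and*
$$D=\Big\lceil C_2\Big(1+\frac1{\epsilon N}\Big)\log N\Big\rceil .$$
*Suppose that the uploads are independent and satisfy Assumption 1, and that $\lambda$ is at most $1-\epsilon$ times the capacity in every slot. Suppose that there are always between $N$ and $2N$ peers, and that $J(s,s+D)\le c_2\epsilon N$ for all $s$. Then w.h.p. the network meets deadline $D$.*

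For the converse we single out two classes of algorithms.

- An algorithm has *fixed routes* if it uses no coding and chooses in advance, independently of the epochs, the uploader from which each peer receives each chunk. The order of service is unrestricted.
- An algorithm is *blind* if its overlay is chosen in advance and has bounded degree, and each uploader selects receivers using only its own attempts and epochs, its private coins, and randomness shared in advance. Packet contents are unrestricted.

**Theorem 3.** *Consider $N$ peers, any constant number $L$ of seeds, no churn, and independent unit-rate Poisson epochs. Let $a=4$ and $\lambda=(1-\epsilon)(1+L/N)$, where $N^{-2}\le\epsilon\le1/2$. Suppose that an algorithm that cannot see future epochs meets deadline $D$ with probability at least $1-1/N$. Then*
$$D=\Omega\Big(\log N+\frac{\log N}{\epsilon N}\Big).$$
*If $\epsilon\ge N^{-1/4}$ and the algorithm has fixed routes or is blind, then $D=\Omega(\epsilon^{-1}\log N)$. For blind algorithms the constant depends on the degree bound.*

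## V. Throughput and Delay Analysis

We deduce Theorems 1 and 2 from the following two propositions. Both are under the hypotheses of Theorem 1, with $C_1$ large enough that $D\ge T$. Their constants do not depend on $C_1$.

**Proposition 1.** *W.h.p., for every frame $i$ of the session, every peer present throughout the frame holds all chunks of its relay colors in batch $i$ by the end of the frame.*

**Proposition 2.** *There is $R=O(\log N)$ such that, w.h.p., any two counters differ by at most $R$ at every moment of the session.*

We first show that balanced counters give every queue its share of the total bandwidth. Without churn, the error does not grow with the length of the interval.

**Lemma 2.** *Suppose that the conclusion of Proposition 2 holds. There is a constant $C'$ such that a queue existing throughout $[s,t]$ receives at least*
$$\frac1{K-r}\Big[S(s,t)-\frac rK\lambda(t-s)-C'\Big(1+\frac{J(s,t)}N\Big)\log N\Big]$$
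*offers in $(s,t]$.*

*Proof.* Let $\bar y$ be the mean counter. An offer at an epoch of weight $w$ increases $\bar y$ by $w/(K-r)$. There are always at least $(K-r)N/2$ queues, so creating or deleting the $K-r$ queues of a peer changes $\bar y$ by at most $2R/N$.

Let $W$ be the total weight of the offers in $(s,t]$. Our queue's counter is within $R$ of $\bar y$ at both ends of the interval. It therefore receives at least
$$\frac{W}{K-r}-2R-\frac{2R}{N}J(s,t)$$
offers.

Every epoch of a server is an offer or a backbone delivery. Suppose that $N_i$ peers are present at the start of frame $i$ and that $J_i$ churn events occur in it. The backbone sends no duplicates, so the frame has at most $rb_iN_i$ backbone deliveries. Their total weight is at most $rb_i\min\{4,\,1+2J_i/N\}$.

Use the bound $4rb_i$ for the at most two frames that meet $(s,t]$ only partly. Over the frames contained in $(s,t]$, the $b_i$ sum to at most $\lambda(t-s)/K+1$. Hence
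$$W\ge S(s,t)-\frac rK\lambda(t-s)-O(T)\Big(1+\frac{J(s,t)}N\Big).\qquad∎$$

*Proof of Theorem 1.* Assume the conclusions of both propositions, and take $C_1\ge C'$. First consider ideal queues, which receive the same offers but in which every offer to a nonempty queue removes its head.

Let an ideal queue have length $Q>0$ at time $t$, and let $s$ be the last time it became nonempty. At most $\lambda(t-s+T)/K+1$ indices entered it during $[s,t]$, and every offer in $(s,t]$ removed one. Since
$$\frac1K+\frac r{K(K-r)}=\frac1{K-r},$$
Lemma 2 gives
$$Q\le\frac{B(t)+O(\log N)}{K-r}. \tag{3}$$

At most $2\lambda T+K$ generated chunks are unreleased, and Proposition 1 covers the released chunks of a peer's relay colors. Summing (3) over the peer's $K-r$ queues bounds its backlog by $B(t)+O(\log N)$.

A queue of length $Q$ contains indices from the last $Q$ released rounds. Each of these chunks, and each unreleased chunk, thus has age at most
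$$2T+K(Q+1)/\lambda\le 4B(t)+O(\log N).$$
Here we used $K/(K-r)\le2$ and $\lambda\ge1/2$. Choose $C_1$ larger than the implied constants.

The real queues agree with the ideal ones until a server first lacks a requested chunk. Suppose that this happens at a time $t$ satisfying (2). The age bound just before $t$ shows that the chunk was generated at or after $t-D$. The server is mature, so it was present by then. It relays the chunk's color, and the batch has been released, so it holds the chunk by Proposition 1. This is a contradiction. Without churn, every server has been present since time $0$, and (2) is unnecessary.

Finally, consider any algorithm without churn. At least $\lambda(t-s)-1$ chunks are generated in $(s,t]$, and packets sent by time $s$ do not depend on them. A peer cannot recover more of these chunks than the number of packets it receives in $(s,t]$. The average of that number over the peers is at most $S(s,t)$. Taking the supremum over $s$ gives the bound $B(t)-1$. ∎

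*Proof of Theorem 2.* At most $2c_2\epsilon N$ peers are immature at any moment, so Assumption 2 holds for small $c_2$. For integers $s<t$, the mean $m$ of $S(s,t)$ satisfies
$$m\ge\Big(\frac\lambda{1-\epsilon}-2\beta c_2\epsilon\Big)(t-s).$$

Weights are deterministic and at most $1/N$. Also $1-e^{-x}\ge(1-\epsilon/2)x$ for $0\le x\le\epsilon$. Independence therefore gives
$$E\,e^{-\epsilon NS(s,t)}\le e^{-\epsilon N(1-\epsilon/2)m}.$$
By Markov's inequality and a union bound, w.h.p. all integers $0\le s<t\le N^a$ satisfy
$$S(s,t)\ge(1-\epsilon/2)m-\frac{(3a+1)\log N}{\epsilon N}. \tag{4}$$
If $(2\beta+1)c_2\le1/4$, then $(1-\epsilon/2)m\ge(\lambda+c_2\epsilon)(t-s)$.

For $C_2\ge C_1$, the churn term in $B$ is at most
$$C_1c_2\epsilon\Big(\frac{t-s}{D}+1\Big)\log N\le c_2\epsilon(t-s)+C_1\log N .$$
Rounding $s$ and $t$ to integers costs $O(1)$. Thus, throughout the session,
$$B(t)\le\frac{(3a+1)\log N}{\epsilon N}+C_1\log N+O(1).$$
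Condition (2) holds for large $C_2$, and Theorem 1 applies. ∎

*Remark.* Suppose that the uploads are independent, there is no churn, and $\lambda$ equals the capacity. Inequality (4) with $1/N$ in place of $\epsilon$ gives $B(t)=O(t/N+\log N)$. So the delay remains $O(\log N)$ for $N\log N$ time units, or the whole session if that is shorter, with no spare capacity at all.

## VI. Analysis of the Overlay

We proceed in three steps.

**Step (i):** A batch crosses the backbone within one frame, although relays leave while it is in transit. This is Proposition 1.

**Step (ii):** Every nonempty proper set of queues is linked to more than its proportional share of the bandwidth, whatever the servers' rates are.

**Step (iii):** This surplus pulls lagging counters toward the others, which gives Proposition 2.

### A. Dissemination Over the Backbone

We need the logarithmic depth of [1] with a smaller failure probability.

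**Lemma 3.** *The union of $M$ independent uniform directed Hamiltonian cycles on $n$ vertices has diameter $O(\log n)$ with probability $1-O(n^{-\kappa})$.*

The proof is in Appendix A.

Call a backbone link *active* in a slot if its sender picks it at some epoch of the slot. Condition on the past, and let $\pi=P[Z_u\ge1]$. Jensen's inequality gives
$$1\le\pi\,E[Z_u\mid Z_u\ge1]\le\pi\log(e^\beta/\pi)\le\pi\beta+1/e,$$
so $\pi\ge1/(2\beta)$. A given link is therefore active with conditional probability at least $p_0=1/(4\beta rM)$. Our constants satisfy $\lambda/K\le p_0/8$.

*Proof of Proposition 1.* Fix a frame, a color, and a relay $v$ of that color that is present throughout the frame. Measure time from the start of the frame, and let $b$ be the number of rounds in its batch. Let $V_0\supseteq V_1$ be the vertex sets of the color's cycles in the first and last slots. Since $D\ge T$, the set $V_1$ contains all servers of this color in the last slot. So $|V_1|\ge N/(4L)$ by (1).

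*A short walk.* By Lemma 3, except with probability $O(N^{-\kappa})$, the final cycles contain a path of length at most $\ell_0=O(\log N)$ from the seed to $v$. Choose it as a function of the final cycles. Each of its edges corresponds to a segment of an initial cycle whose interior vertices leave during the frame. Concatenating these segments gives a walk $w_0,w_1,\dots$ from the seed to $v$.

Condition on the final cycles. In each cycle, the numbers of interior vertices of the $|V_1|$ segments form a uniform weak composition of $|V_0|-|V_1|$. Represent it as a random arrangement of stars and $|V_1|-1$ bars. The bars make up at least a fraction $1/(10L)$ of the symbols.

By exchangeability, the probability that $\ell_0$ given parts sum to at least $z$ is at most the probability that the first $z$ symbols include fewer than $\ell_0$ bars. When $z$ is a large multiple of $\log N$, this is $O(N^{-\kappa})$ by Hoeffding's inequality for sampling without replacement [20]. We may thus assume that the walk has length at most a fixed $\ell=\Theta(\log N)$.

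Departures are fixed in advance, so the walk is determined at the start of the frame. In any slot, each position $j>0$ whose peer is still present is fed by a backbone link from the nearest earlier such position. We denote that position by $j^-$.

*Tracing a failure backward.* Each relay holds an initial segment of the batch's $b$ chunks of our color. Let $h_j(t)$ be its length at position $j$ and time $t$. Suppose that $v$ holds fewer than $b$ chunks at time $T$.

Let $I_T$ be the last position of the walk. Given $I_t=j$, take $j^-$ in slot $t$ and define
$$I_{t-1}=\begin{cases}j^-&\text{if }h_{j^-}(t-1)\le h_j(t-1)\quad(\text{a move}),\\ j&\text{otherwise.}\end{cases}$$
The quantity $g_t=h_{I_t}(t)$ is nondecreasing in $t$ and smaller than $b$. In particular, the trace never reaches the seed.

Suppose that slot $t$ is not a move and that the link into position $I_t$ is active in it. The parent then holds the child's next chunk at the start of the slot, so $g_t\ge g_{t-1}+1$. There are at most $\ell$ moves. Hence the traced link is active in at most $\ell+b$ slots, and $\ell+b\le p_0T/2$ when $C_0$ is large.

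The traced links are determined by the set of moves, for which there are at most $(eT/\ell)^\ell$ choices. For each fixed choice, the number of active slots stochastically dominates a binomial variable with parameters $T$ and $p_0$. By the Chernoff bound, the failure probability is at most
$$(eT/\ell)^\ell e^{-p_0T/8}\le N^{-\kappa}$$
for large $C_0$. A union bound over frames, colors and relays completes the proof. ∎

### B. Expansion of the Service Graph

We start with one color. The *density* of a subset is its size divided by that of the ambient set.

**Lemma 4.** *For each $\eta\in(0,1/2)$ there is a constant $d$ such that, for a given slot and color $k$, the following holds with probability $1-O(N^{-\kappa})$. If subsets of $\mathcal Q_k$ and $\mathcal U_k$, of densities $p$ and $\sigma$, have no link between them, then*
$$p\le\eta(1-\sigma)\qquad\text{or}\qquad\sigma\le\eta(1-p).$$

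The proof is in Appendix B.

We now combine the colors. Let $\mathcal Q$ and $\mathcal U$ be the sets of all queues and all servers. Let $\mathcal N(X)$ be the set of servers linked to $X\subseteq\mathcal Q$.

**Proposition 3.** *For a suitable constant $d$, w.h.p. the following holds in every slot. For all weights $\mu_u\in[1/2,\beta]$ and every $X\subseteq\mathcal Q$ of density $p$,*
$$\frac{\sum_{u\in\mathcal N(X)}\mu_u}{\sum_{u\in\mathcal U}\mu_u}\ \ge\ p+\tfrac12p(1-p). \tag{5}$$

*Proof.* Assume the conclusion of Lemma 4 for all slots and colors, with a small $\eta\le1/(16\beta)$. Let $U=\mathcal U\setminus\mathcal N(X)$ have density $\sigma$. We claim that
$$4\beta\,p\,\sigma\le(1-p)(1-\sigma). \tag{6}$$

Let $p_k$ be the density of $X\cap\mathcal Q_k$ in $\mathcal Q_k$, and let $\sigma_k$ be that of $U\cap\mathcal U_k$ in $\mathcal U_k$. Every server relays exactly $r$ colors. So $p$ and $\sigma$ are weighted averages of the $p_k$ and the $\sigma_k$, with all weights equal to $1/K+o(1)$. Put
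$$I=\{k:\sigma_k\le\eta(1-p_k)\}.$$
Every $k\notin I$ satisfies $p_k\le\eta(1-\sigma_k)$.

If $I$ is empty, then $p\le2\eta(1-\sigma)$ and $1-p\ge1/2$, which give (6). If $I$ contains every color, then $\sigma\le2\eta(1-p)$, and (6) follows in the same way.

Otherwise let $x=|I|/K\in(0,1)$. Then
$$p\le x+\eta+o(1),\qquad \sigma\le(1-x)^r+r\eta+o(1).$$
For the second bound, note that a server in $U$ either relays no color of $I$ or belongs to $U\cap\mathcal U_k$ for some $k\in I$. The latter sets have total size at most $\eta r|\mathcal U|$.

The function $f(p,\sigma)=p\sigma/((1-p)(1-\sigma))$ is continuous and nondecreasing in each variable on $[0,1)^2$. Bernoulli's inequality gives $(1-x)^{-r}-1\ge rx/(1-x)$, so
$$f\big(x,(1-x)^r\big)\le\frac1r<\frac1{4\beta}.$$
There are only $K-1$ possible values of $x$. Thus (6) holds for small enough $\eta$ and large $N$.

Inequality (5) is trivial for $p=0$. For $p>0$, (6) implies $\sigma<1$ and bounds the left side of (5) from below by
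$$\frac{(1-\sigma)/2}{(1-\sigma)/2+\beta\sigma}\ge\frac{2p}{1+p}\ge p+\tfrac12p(1-p).\qquad∎$$

### C. Balance of the Counters

Let $\alpha=(1024K\Delta^2e^\beta)^{-1}$ and $\theta=\alpha/(128K)$. With $n=|\mathcal Q|$, define
$$\Gamma=\sum_{q,q'\in\mathcal Q}e^{\alpha(y_q-y_{q'})}\ \ge\ n^2 .$$
This potential depends only on differences of counters, and a departure can only decrease it.

**Lemma 5.** *If the conclusion of Proposition 3 holds in slot $t+1$, then the potential $\Gamma'$ after the epochs of that slot satisfies*
$$E[\Gamma'\mid\mathcal F_t]\le(1-2\theta)\Gamma+4\theta n^2 .$$

*Proof.* We condition on $\mathcal F_t$ throughout. Let $\mu_u$ be the expected number of offers of server $u$ in the slot. At each epoch, the server skips the backbone with probability $1/2$, so $\mu_u\in[1/2,\beta]$. Put $\mu=\sum_u\mu_u\ge N/4$. Let $\xi_q$ be the increase of $y_q$ during the slot.

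We apply $e^x\le1+x+x^2e^{|x|}$ to $x=\alpha(\xi_q-\xi_{q'})$.

*Second-order term.* We have $|\xi_q-\xi_{q'}|\le Z$, where $Z$ is a sum of at most $2\Delta$ of the variables $Z_u$. Hölder's inequality gives $Ee^{Z/(2\Delta)}\le e^\beta$. Since $z^2\le e^z$ for $z\ge0$ and $\alpha\le1/(4\Delta)$,
$$E[Z^2e^{\alpha Z}]\le16\Delta^2e^\beta.$$
The second-order terms therefore contribute at most $16\Delta^2e^\beta\alpha^2\Gamma=2\theta\Gamma$.

*First-order term.* Let $Y$ and $Y'$ be the counters of two independent uniform queues. Let $Y^*$ be the counter selected by a server drawn with probabilities $\mu_u/\mu$. Shift all counters so that $0$ is a median of $Y$, and write $\phi_\pm=Ee^{\pm\alpha Y}$. Then $\Gamma=n^2\phi_+\phi_-$, and the first-order term is
$$\alpha\mu n\big(\phi_-Ee^{\alpha Y^*}-\phi_+Ee^{-\alpha Y^*}\big). \tag{7}$$

A server selects a counter at most $z$ exactly when it is linked to $\{q:y_q\le z\}$. By (5), $Y^*$ is therefore stochastically at most the equal mixture of $Y$ and $\min(Y,Y')$.

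A median minimizes mean absolute deviation, so
$$E|e^{\pm\alpha Y}-e^{\pm\alpha Y'}|\ge E|e^{\pm\alpha Y}-1|\ge|\phi_\pm-1|.$$
The minimum and maximum of two numbers differ from their average by half their distance. Consequently,
$$Ee^{\alpha Y^*}\le\phi_+-\tfrac14|\phi_+-1|,\qquad Ee^{-\alpha Y^*}\ge\phi_-+\tfrac14|\phi_--1| .$$

Since $\phi_+\phi_-\ge1$, one of $\phi_\pm$ is at least $1$. If it is $\phi_+$, then
$$\phi_+\phi_--1=\phi_-(\phi_+-1)+(\phi_--1)\le\phi_-|\phi_+-1|+\phi_+|\phi_--1|,$$
and the other case is symmetric. As $n\le2KN$, the term (7) is at most
$$-\frac{\alpha\mu}{4n}(\Gamma-n^2)\le-4\theta(\Gamma-n^2).$$
Adding the two contributions proves the lemma. ∎

*Proof of Proposition 2.* Creating a queue with a copied counter changes the potential, in expectation, to
$$\Gamma+2\Gamma/n+1\le(1+3/n)\Gamma.$$
At most $(K-r)c_0N$ queues are created at an integer time, and $n\ge(K-r)N/2$. Churn therefore multiplies the expected potential by at most $e^{6c_0}$. Choose $c_0$ so that this is at most $1+\theta$.

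Let $\Gamma_t$ be the potential after the updates at time $t$. Let $\mathcal E_t$ be the event that the conclusion of Proposition 3 holds in slots $1,\dots,t$, so that $\mathcal E_{t+1}\in\mathcal F_t$. By Lemma 5, the numbers $\gamma_t=E[\Gamma_t1_{\mathcal E_t}]$ satisfy
$$\gamma_{t+1}\le(1-\theta)\gamma_t+8\theta(2KN)^2 .$$
Hence $\gamma_t\le8(2KN)^2$ for all $t$. By Markov's inequality and Proposition 3, w.h.p. $\Gamma_t\le8(2KN)^2N^\kappa$ at every integer time of the session. At these times, any two counters differ by at most $\alpha^{-1}\log\Gamma_t=O(\log N)$.

Assumption 1 also shows that w.h.p. every $Z_u$ is at most $\beta+\kappa\log N$. A counter therefore grows by $O(\log N)$ within a slot. Copying and deleting counters cannot increase their range. ∎

## VII. Lower Bounds

We use the following standard consequence of Stirling's formula. There are absolute constants $c,C>0$ such that a Poisson variable $\Pi$ of mean $m\ge1$ satisfies
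$$P[\Pi\le m-x]\ge c\,e^{-Cx^2/m},\qquad 0\le x\le m/2. \tag{8}$$

*Proof of Theorem 3.* Consider the uploaders whose state can depend on the first chunk. Initially there are $L$ of them, and each of their epochs adds at most one. Their expected number after a further time $x$ is at most $Le^x$. Hence $D\ge\log N-O(1)$.

This proves all claims when $\epsilon$ is bounded below by a constant. We may therefore assume that $\epsilon$ is small and $D\ge2$.

Put $t=D/\epsilon$. If $t>N^4$, then $D>\epsilon N^4$, and the claims hold in the stated ranges of $\epsilon$. Otherwise, meeting the deadline requires every peer to receive by time $t$ at least
$$\lambda(t-D)-1\ >\ g:=(1+L/N)(t-3D)$$
packets.

*Arbitrary algorithms.* The total number of epochs by time $t$ is Poisson with mean $(N+L)t$. It must exceed $Ng=(N+L)(t-3D)$. By (8),
$$1/N\ge c\,e^{-9C(N+L)\epsilon D},$$
so $D=\Omega(\log N/(\epsilon N))$.

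*Fixed routes.* Fix a choice of routes for which the failure probability is at most $1/N$. Some uploader is assigned more than $Ng/(N+L)=t-3D$ deliveries that are due by time $t$. By (8), $1/N\ge c\,e^{-9C\epsilon D}$, so $D=\Omega(\epsilon^{-1}\log N)$.

*Blind algorithms.* Fix the overlay and the shared randomness so that the failure probability is at most $1/N$. By adding dummy packets, and one link per uploader if necessary, we may assume that every epoch carries a packet to a peer. The added links can be spread out so that all in-degrees and out-degrees remain at most a constant $k$.

Let $Z_{uv}$ count the packets from $u$ to $v$ by time $t$. These counts are independent for different $u$. Put $R_v=\sum_uZ_{uv}$ and $m_v=ER_v$. Then
$$m_v\ge(1-1/N)g\ge g-D,\qquad \frac1N\sum_vm_v=(1+L/N)t\le g+6D .$$
It follows that at most $N/(2k)$ peers have $m_v>g+14kD$. These peers have at most $N/2$ in-neighbors. So there is an uploader $u$ all of whose out-neighbors satisfy $m_v\le g+14kD$.

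Let $x=15k^2D$, which is at most $t/2$ for small $\epsilon$. If $u$ has at most $t-x$ epochs, then $Z_{uv}\le EZ_{uv}-15kD$ for one of its out-neighbors $v$. By (8), this inequality has probability at least $(c/k)e^{-Cx^2/t}$ for some fixed $v$.

The variable $R_v-Z_{uv}$ is independent of $Z_{uv}$ and has mean at most $2t$. By Markov's inequality, it is at most its mean plus one with probability at least $1/(3t)$. When both events occur,
$$R_v\le m_v-15kD+1\le g,$$
and the deadline is missed. Thus
$$\frac1N\ge\frac{c}{3kt}\,e^{-225Ck^4\epsilon D}.$$
If $D\le\epsilon^{-1}\log N$, then $t\le\sqrt N\log N$, and this inequality forces $\epsilon D=\Omega(\log N)$. ∎

## VIII. Conclusions

In the model of Section IV, a constant-degree overlay can pool the bandwidth of lossy, asynchronous and unequal peers without coding. Without churn, its backlog is within an additive $O(\log N)$ of the best possible. With independent uploads, its delay stays logarithmic until the rate is within a fraction $1/N$ of capacity. For static Poisson networks, neither fixed routes nor blind neighbor selection can achieve this.

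Several questions remain. We do not know whether two or three Hamiltonian cycles alone support pooling. We have not shown that the bandwidth lost to each churn event is necessary. Finally, the analysis does not cover departures that depend on the overlay, losses that depend on the receiver, or delayed control messages.

## Appendix

### A. Proof of Lemma 3

Fix vertex sets $X\subseteq Y$ with $|X|=x\in[1,n/2]$ and $|Y|=y=\lfloor3x/2\rfloor$. In one cycle, expose the children of the vertices of $X$ one at a time, as in [1].

The $i$-th child is uniform among $n-i$ vertices. The excluded ones are the $i-1$ earlier children and the first vertex of the exposed path ending at the current vertex. That first vertex belongs to $X$. So if the earlier children lie in $Y$, the next one does with probability $(y-i)/(n-i)\le y/n$. All children of $X$ in all $M$ cycles therefore lie in $Y$ with probability at most $(y/n)^{Mx}$.

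Since $n/y\ge4/3$, the number of pairs $(X,Y)$ is at most $(2en/y)^y\le(n/y)^{7y}$. For large $n$, we have $y\log(n/y)\ge\log n$ on $[1,3n/4]$. The total probability is thus at most
$$\sum_x(y/n)^{(2M/3-7)y}\le n\cdot n^{-(2a+3)}=n^{-\kappa}.$$
The same bound holds with all edges reversed.

Outside these events, every out-ball and every in-ball grows by a factor of at least $3/2$ per step until it has more than $n/2$ vertices. Any such out-ball meets any such in-ball, so the diameter is $O(\log n)$. ∎

### B. Proof of Lemma 4

The construction and the bounds (1) are symmetric in the two sides. Call the sides $A_1$ and $A_2$. It suffices to consider unlinked sets $X_i\subseteq A_i$ of densities $p_1\le p_2$ with
$$p_1>\eta(1-p_2)\qquad\text{and}\qquad p_2>\eta(1-p_1).$$
Then $x=|X_1|\ge1$ and $p_2>\eta/2$. So $Y=A_2\setminus X_2$ has density at most
$$\rho=\min\{1-\eta/2,\ p_1/\eta\}.$$

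There is $c=c(\eta)>0$ such that $\rho\le(p_1/e)^c$. Indeed, if $p_1\le\eta^2/e$, then $p_1/\eta\le(p_1/e)^{1/2}$. Otherwise $(p_1/e)^c\ge(\eta/e)^{2c}\ge1-\eta/2$ for small $c$.

Each of the $d$ injections defined on $A_1$ must map $X_1$ into the ports of $Y$. By Lemma 1, this has probability at most
$$\rho^{dx}\le(p_1/e)^{cdx}.$$

For given $x$, there are at most $(e/p_1)^x$ choices of $X_1$ and at most $(e/\rho)^{\rho|A_2|}$ choices of $Y$. We have $\rho\ge p_1/2$, and (1) gives $\rho|A_2|\le8Lx/\eta$. The number of pairs is therefore at most $(e/p_1)^{(1+16L/\eta)x}$.

Choose $d$ with $cd\ge\kappa+2+16L/\eta$. Since $x\log(e|A_1|/x)$ is increasing on $[1,|A_1|]$, the failure probability is at most
$$\sum_{x=1}^{|A_1|}\Big(\frac{x}{e|A_1|}\Big)^{(\kappa+1)x}\le|A_1|^{-\kappa}=O(N^{-\kappa}).\qquad∎$$
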